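# Computing the Exact Privacy Cost of DiP Automata with Any Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-state programs that read an unbounded stream of queries, add Laplace noise, and store, compare and release the noisy values. Guards are conjunctions of comparisons, and the output identifies the transition taken. For any number of variables, we show that the optimal pure privacy parameter equals the cost of the best shift coupling, and we compute it exactly in polynomial space. Checking a given budget is PSPACE-complete. With a fixed number of variables and of samples per step, it is coNP-complete, and the optimal budget has a fully polynomial approximation scheme. For a subclass with at most one comparison per step, we also decide in linear time whether any approximate privacy guarantee holds against adaptive analysts.

## 1 Introduction

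Differential privacy [12] limits what the output of an algorithm can reveal about one individual. The limit is a number, the privacy budget, and this number determines how much noise must be added.

Finding the right budget is difficult when an algorithm reuses its noise. The Sparse Vector Technique (SVT) compares arbitrarily many queries with one noisy threshold, and several of its published variants have no finite budget at all [14].

Automatic verification is undecidable in general [4], but it is possible for the DiP automata (DiPA) of Chadha, Sistla and Viswanathan [9]. The noise in these programs scales with a parameter $\varepsilon$, and one asks whether there is *some* $d$ for which the program is $d\varepsilon$-private for all $\varepsilon$. This is decidable in linear time for one stored variable [9] and is PSPACE-complete for many variables [10]. Both algorithms return a valid $d$, with no guarantee that it is the smallest. The difficulty of checking a *given* $d$ is left open in [9].

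The manuscript [1] approaches these programs through **shift couplings**, a form of approximate lifting. Its main theorem says that a one-variable DiPA is private for some $d$ exactly when it has a coupling proof of finite cost. It conjectures that the optimal coupling cost is the true privacy cost (Conjecture 4.67).

We solve the quantitative problem for programs with any number of variables, conjunctive guards, and outputs that identify transitions.

1. For each $\varepsilon>0$, the optimal pure privacy parameter is $\varepsilon$ times the optimal coupling cost (Theorem 4.4). This proves the conjecture for the path strategies of [1].
2. This cost is computable in polynomial space, and checking a given budget is PSPACE-complete (Theorem 4.12).
3. With a fixed number of variables and of samples per step, checking a budget is coNP-complete, and hardness holds already for loop-free one-variable DiPA. Nevertheless, a valid budget within a factor $1+\xi$ of the optimum can be found in time polynomial in the program size and $1/\xi$ (Theorem 4.13).

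The main obstacle is that the cost is a supremum over infinitely many paths, with a max–min problem on each. We dualize this problem into a packing of pairs of samples. We then prove that, when the cost is finite, a bounded number of samples meets every such pair, however long the path is.

Finally, a program of infinite cost may still be approximately private. For *simple* programs, which include all one-variable DiPA that define both outcomes of each comparison, Theorem 5.2 characterizes when this happens against adaptive analysts.

## 2 Differential Privacy

Inputs are sequences of real query answers. Two sequences $a,a'$ of equal length are **adjacent** if $|a_i-a_i'|\le1$ for all $i$.

**Definition 2.1.** An algorithm $A$ is **$(L,\delta)$-private** if
$$\mathbb P[A(a)\in S]\le e^L\,\mathbb P[A(a')\in S]+\delta$$
for all adjacent $a,a'$ and all events $S$. The guarantee is **pure** if $\delta=0$.

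Given $\varepsilon>0$, a Laplace variable with **rate** $d$ and mean $m$ has density $\frac{d\varepsilon}{2}e^{-d\varepsilon|z-m|}$.

**Lemma 2.2.** *Let $(z_v)_{v\in V}$ be independent Laplace variables with rates $d_v$ and means $m_v$. For $0<\theta<1$,*
$$\mathbb P\Big[\sum_v d_v|z_v-m_v|\ge t\Big]\le(1-\theta)^{-|V|}e^{-\theta\varepsilon t}.$$

*Proof.* The variables $\varepsilon d_v|z_v-m_v|$ are independent standard exponentials. Apply Markov's inequality to the exponential of $\theta$ times their sum. ∎

## 3 Shift Couplings

A shift coupling [5, 2] pairs the value $z_v$ in one run with $z_v+\gamma_v$ in another. We only need the following consequence.

**Lemma 3.1.** *Let $z$ be as in Lemma 2.2, and let $z'$ have the same rates and means $m_v+\Delta_v$. If $S+\gamma\subseteq S$, then*
$$\mathbb P[z\in S]\le\exp\Big(\varepsilon\sum_v d_v|\gamma_v-\Delta_v|\Big)\,\mathbb P[z'\in S].$$

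*Proof.* By the triangle inequality, the density of $z$ at a point $y$ is at most the displayed factor times the density of $z'$ at $y+\gamma$. Integrate over $S$. ∎

## 4 Computing Privacy Costs using Couplings

### 4.1 Transitions and Programs

A program has **variables** $x_1,\dots,x_k$ and **sample names** $s_1,\dots,s_r$, where $k,r\ge1$. We call all of these *names*, and call $k+r$ the **width**.

**Definition 4.1 (Programs).** A program $A$ has a finite set $Q$ of input and non-input states, an initial state, and finitely many transitions $(q,q',c,\sigma,\tau)$ from a state $q$ to a state $q'$, where

- the guard $c$ is a conjunction of comparisons $u<v$ between names;
- the output $\sigma$ is a symbol together with a possibly empty set of sample names, whose values are **released**;
- the update $\tau$ maps each variable to the name whose value it receives, all updates being simultaneous.

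Distinct transitions from one state have mutually exclusive guards and distinct symbols. Each state $q$ has rates $d_{q,j}$ and rational offsets $\mu_{q,j}$ for $j\le r$.

In state $q$, the program reads a number $a$, which is $0$ at a non-input state. It draws each $s_j$ independently with rate $d_{q,j}$ and mean $a+\mu_{q,j}$. It then takes the enabled transition, or stops if there is none. The variables start as independent centred Laplace values with specified rates. This convention has no effect on programs that assign variables before reading them.

Rates are positive integers written in binary, and $d_{\max}$ is the largest. Rational rates reduce to this case by rescaling $\varepsilon$.

Distinct samples tie with probability zero, so the model contains the DiPA of [9, 1], with $k=1$ and $r=2$. It also contains the output-distinct automata of [10], and the two-variable programs of [1] whose guards are conjunctions and whose outputs identify transitions.

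A **path** $\rho$ is a sequence of consecutive transitions from the initial state. An input for $\rho$ has one entry per step and vanishes at non-input steps. Let $\mathbb P[\rho,a,E]$ be the probability that the run on $a$ follows $\rho$ and that its released values lie in the measurable set $E$. Like [9, 1], we measure pure privacy on paths.

**Definition 4.2 (Privacy loss).** Let $\mathrm{loss}_\varepsilon(A)$ be the least $L\ge0$ such that $\mathbb P[\rho,a,E]\le e^L\,\mathbb P[\rho,a',E]$ for all $\rho$, $E$ and adjacent $a,a'$. It is $\infty$ if no such $L$ exists.

### 4.2 Paths

The **comparison graph** $G$ of a path has a node for each initial value and each sample drawn. Write $V$ for its nodes and $R$ for the released ones. Each comparison in a guard creates an edge $u\to v$ from the node required to be smaller to the node required to be larger. The run follows the path exactly when the values $z\in\mathbb R^V$ satisfy $z_u<z_v$ on every edge.

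The path is **feasible** if $G$ has no directed cycle, where self-loops count as cycles. Other paths have probability zero.

Each node has a rate $d_v$ and an offset $\mu_v$. Given the difference $\Delta=a'-a$ of two adjacent inputs, set $\Delta_v=\Delta_i$ if $v$ is drawn in step $i$. Initial values have $\Delta_v=\mu_v=0$.

**Definition 4.3 (Coupling cost).** A shift $\gamma\in\mathbb R^V$ is **valid** if $\gamma_u\le\gamma_v$ on every edge $u\to v$ and $\gamma_v=0$ on $R$. Let
$$\mathrm{cost}(\rho,\Delta)=\min_{\gamma\text{ valid}}\sum_{v\in V}d_v|\gamma_v-\Delta_v|,
\qquad
\mathrm{cost}(A)=\sup_{\rho\text{ feasible},\ \Delta}\mathrm{cost}(\rho,\Delta).$$

Clipping a shift to $[-1,1]$ preserves validity and does not increase its cost. For one variable, this is therefore the cost in Definitions 4.28–4.30 of [1].

**Theorem 4.4.** *For every program $A$ and every $\varepsilon>0$, we have $\mathrm{loss}_\varepsilon(A)=\varepsilon\cdot\mathrm{cost}(A)$.*

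*Proof.* Translation by a valid shift preserves every guard and every released value. Lemma 3.1 gives $\mathrm{loss}_\varepsilon(A)\le\varepsilon\cdot\mathrm{cost}(A)$.

Conversely, suppose that $L=\mathrm{loss}_\varepsilon(A)$ is finite. Fix a feasible $\rho$ and a difference $\Delta$. Put $C=\mathrm{cost}(\rho,\Delta)$ and $E=[-1,1]^R$. Since $G$ is acyclic, the event of following $\rho$ with released values in $E$ contains a nonempty open set. Thus $\mathbb P[\rho,0,E]>0$.

The function $\phi(t)=\operatorname{sign}(t)\max(|t|-1,0)$ is nondecreasing and vanishes on $[-1,1]$. So for every $z$ in this event and every integer $m\ge1$, the shift $(\phi(z_v)/m)_v$ is valid. Since $|\phi(t)-t|\le1$,
$$\sum_v d_v|z_v-\mu_v-m\Delta_v|\ \ge\ mC-C_0,
\qquad C_0=\sum_v d_v(1+|\mu_v|).$$
Apply privacy along the inputs $0,\Delta,\dots,m\Delta$, and then Lemma 2.2:
$$0<\mathbb P[\rho,0,E]\le e^{mL}\,\mathbb P[\rho,m\Delta,E]\le e^{mL}(1-\theta)^{-|V|}e^{-\theta\varepsilon(mC-C_0)}.$$
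Letting $m\to\infty$ gives $L\ge\theta\varepsilon C$. Now let $\theta\to1$. ∎

In particular, $d\varepsilon$-privacy for one $\varepsilon$ implies it for all $\varepsilon$, and the offsets play no role.

**Remark 4.5.** Shifts must be allowed to depend on all of $\Delta$. Suppose that three input samples of rate $1$ are required to increase. The cost is $2$, by Lemma 4.7 below. If each $\gamma_i$ depends only on $\Delta_i$, as in Definition 4.40 of [1], let $l\le u$ be the values of $\gamma_2$ at $\Delta_2=\pm1$. The worst-case costs of the three samples are then at least $1-l$, $1-(u-l)/2$ and $1+u$. These sum to at least $3$.

### 4.3 Conflicts

The function $\mathrm{cost}(\rho,\cdot)$ is the distance to a convex cone in a weighted $\ell_1$ norm, so it is convex. It therefore suffices to consider $\Delta_i=\pm1$ at input steps. A feasible path with such a $\Delta$ is a **labelled path**, and $\Delta_v$ is the **label** of $v$.

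Form $\hat G$ by adding to $G$ a node $*$ with label $0$, joined in both directions to each released node. Valid shifts are the vectors that are nondecreasing along $\hat G$ and have $\gamma_*=0$. Write $u\preceq v$ if $\hat G$ has a possibly empty directed path from $u$ to $v$.

**Definition 4.6.** A **conflict** is a pair $(u,v)$ with $u\preceq v$ and $\Delta_u>\Delta_v$. A **packing** gives each conflict a weight $f(u,v)\ge0$, so that the conflicts containing any $v\ne*$ have total weight at most $d_v$. Its value is $\sum f(u,v)(\Delta_u-\Delta_v)$.

A nonnegative flow on the edges of $\hat G$ has **excess** $b_v$ at $v$, equal to outflow minus inflow. It is **admissible** if $|b_v|\le d_v$ for all $v\ne*$. Its value is $\sum_v\Delta_vb_v$.

Every conflict has $\Delta_u\ge0\ge\Delta_v$ and $\Delta_u-\Delta_v\in\{1,2\}$. The next lemma adapts the known duality between distance to monotonicity and matchings of violated pairs [6, 3].

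**Lemma 4.7.** *The cost of a labelled path equals the maximum value of an admissible flow, and also the maximum value of a packing. Both maxima have integral solutions.*

*Proof.* The cost equals
$$\min_{\gamma\text{ valid}}\ \max_{|b_v|\le d_v}\ \sum_{v\in V}b_v(\Delta_v-\gamma_v).$$
Exchange the two operations by linear programming duality. The inner minimum is then $\sum b_v\Delta_v$ if $\sum b_v\gamma_v\le0$ for all valid $\gamma$, and is $-\infty$ otherwise. By Farkas' lemma, the first case holds exactly when $b$ is the excess on $V$ of a flow. This proves the first equality. Incidence matrices of directed graphs are totally unimodular, so some optimal flow is integral.

Decompose that flow into cycles and unit paths from nodes of positive excess to nodes of negative excess. Node $v$ is an end of $|b_v|$ paths, and a path from $u$ to $v$ contributes $\Delta_u-\Delta_v$. Discarding nonpositive contributions leaves an integral packing of at least the same value. Conversely, routing each conflict of a packing along a directed path gives an admissible flow of equal value. ∎

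Hence $\mathrm{cost}(A)$ is an integer or $\infty$.

### 4.4 Loops

Repeating a loop may make a path infeasible or change which samples are comparable. We need a way to repeat parts of a path that avoids both problems.

A word $y$ of labelled transitions has graphs $G(y)$ and $\hat G(y)$, built with $k$ placeholder nodes for the starting values of the variables. Its **ports** are these placeholders, the nodes held by the $k$ variables at its end, and $*$.

**Definition 4.8 (Profiles).** The **profile** $\pi(y)$ records which ports coincide, which ordered pairs of ports are joined by a nonempty directed path in $G(y)$, the same information for $\hat G(y)$, and whether $G(y)$ has a cycle.

There are at most $K=2^{3(2k+1)^2+1}$ profiles. The graph of a concatenation is obtained by gluing the graphs of its factors at their ports. Every directed path or cycle in it splits at ports into pieces that each lie in one factor. This has three consequences:

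- Profiles form a monoid, with $\pi(yy')=\pi(y)\pi(y')$ and identity $1$.
- The feasibility of a path is determined by the profiles of its factors.
- Whether $u\preceq v$ is determined by the factors that draw $u$ and $v$, the positions of $u$ and $v$ in them, and the profiles of the other factors. For a node specified as a port, profiles suffice.

Let $\mathcal T$ be the directed graph whose vertices are triples $(q,\alpha,\beta)$ of a state and two profiles. For each labelled transition $t$ from $q$ to $q'$ and all $\alpha,\beta$, it has an edge
$$(q,\alpha,\pi(t)\beta)\xrightarrow{\ t\ }(q',\alpha\pi(t),\beta).$$
It has at most $N=|Q|K^2$ vertices.

A factor $y$ from $q$ to $q'$ traces a walk in $\mathcal T$: at each position, record the state and the profiles of the prefix and suffix of $y$. This walk runs from $(q,1,\pi(y))$ to $(q',\pi(y),1)$. Conversely, every walk with these endpoints is traced by the word it spells, by forward induction on $\alpha$ and backward induction on $\beta$. That word therefore has profile $\pi(y)$.

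**Lemma 4.9 (Replacement).** *Cut a labelled path into factors, and replace some of them by words whose walks have the same endpoints. Call a node **anchored** if it is $*$, an initial value, a sample of an unreplaced factor, or the node held by a specified variable at a specified cut.*

1. *The result is a labelled path, and $\preceq$ is unchanged on anchored nodes.*
2. *The relation between an anchored node and the $j$th sample of a step in a replaced factor depends only on $j$, on which factor it is, and on the edge of $\mathcal T$ used by the step.*
3. *If a subwalk of an old walk occurs in its replacement, the samples of each occurrence are related to one another as before.*

*Proof.* Replacement preserves the end states and profile of each factor, which gives (1). For (2) and (3), cut the factor further into a prefix, the step or subwalk in question, and a suffix. The endpoints of the step or subwalk record the profiles of that prefix and suffix. Now apply the third consequence above. ∎

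We can now prove the main structural fact. Put $M=17(k+1)rN^2$.

**Lemma 4.10 (Bounded cover).** *If $\mathrm{cost}(A)<\infty$, then every labelled path has a set $H\subseteq V$ of at most $M$ nodes that meets every conflict. Consequently $\mathrm{cost}(A)\le2Md_{\max}$.*

*Proof.* Rates are at least $1$. So by Lemma 4.7, labelled paths cannot have arbitrarily many conflicts that share no node other than $*$.

We use the following pumping argument. Suppose that a factor has more than $rN$ samples with one label, and that they are all below, or all above, an anchored node $p$ in the relation $\preceq$. They are drawn in more than $N$ steps, and two of these steps begin at the same vertex of $\mathcal T$. Repeat the closed subwalk between these two beginnings. By Lemma 4.9(2), this produces arbitrarily many samples with that label and that relation to $p$.

*Conflicts with $*$.* Pumping the whole path with $p=*$ shows that at most $2rN$ samples are in conflict with $*$.

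*Conflicts across a cut.* Let $F$ be a maximal family of pairwise disjoint conflicts between samples. Cut the path into two factors. If $(u,v)\in F$ has one end in each factor, a directed path from $u$ to $v$ passes through $*$ or through a node held at the cut. Thus $u\preceq p\preceq v$ for one of $k+1$ anchored nodes $p$.

Classify these conflicts by $p$, by their pair of labels, and by which end is drawn first. There are at most $6(k+1)$ classes. Suppose that one class has more than $rN$ members. Pumping both factors then gives arbitrarily many samples of label $\Delta_u$ below $p$ and arbitrarily many of label $\Delta_v$ above $p$. These form arbitrarily many disjoint conflicts, which is impossible. So at most $6(k+1)rN$ members of $F$ cross any cut.

*Conflicts in separate parts of the path.* The **span** of a member of $F$ is the interval of steps from its earlier sample to its later one. A span containing step $i$ either ends at $i$ or crosses the cut after $i$. So each step lies in at most $r+6(k+1)rN\le7(k+1)rN$ spans.

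Suppose that $N+1$ spans are pairwise disjoint. Two of them begin at the same vertex in the walk of the whole path, and the closed subwalk between these beginnings contains the earlier span. By Lemma 4.9(3), repeating it gives arbitrarily many disjoint conflicts, which is impossible. A family of intervals without $N+1$ disjoint members is met by some $N$ points. Hence $|F|\le7(k+1)rN^2$.

Let $H$ consist of the ends of members of $F$, the samples in conflict with $*$, and the initial values. It meets every conflict because $F$ is maximal, and
$$|H|\le14(k+1)rN^2+2rN+k\le M.$$
Every packing thus has total weight at most $Md_{\max}$ and value at most $2Md_{\max}$. ∎

### 4.5 Deciding a Privacy Budget

**Lemma 4.11.** *Given a positive integer $D$, one can decide whether $\mathrm{cost}(A)\ge D$ in space polynomial in $|A|$ and $\log D$. For fixed width, one can decide it in time polynomial in $|A|$ and $D$, and a positive instance has a labelled path of cost at least $D$ whose length is polynomial in $|A|$ and $D$.*

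*Proof.* Suppose that a labelled path has cost at least $D$. From an optimal integral packing, keep at most $D$ units of weight with total value at least $D$. Route each unit along a simple path in $\hat G$. The resulting flow is admissible, and every node has inflow and outflow at most $D$. The terms $\Delta_vb_v$ are nonnegative, and their sum lies in $[D,2D]$.

A nondeterministic algorithm guesses the labelled transitions one at a time, together with the flow on the edges that each creates. These edges involve only fresh samples, currently held nodes, and $*$. The algorithm stores

- the state, and which variables hold the same node;
- the rate, label and current excess in $[-D,D]$ of each held node;
- reachability among held nodes in the part of $G$ built so far;
- a running total in $[0,2D]$.

It rejects if a stored number leaves its range or if new edges close a cycle in $G$, which the stored reachability detects. When a node can no longer receive edges, because no variable holds it or the guessed path ends, the algorithm checks $|b_v|\le d_v$ and adds $\Delta_vb_v$ to the total. It accepts if the final total is at least $D$.

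The flow above gives an accepting run. Conversely, an accepting run describes a labelled path with an admissible flow of value at least $D$. Configurations have polynomially many bits, so Savitch's theorem gives the space bound. For fixed width, the number of configurations and moves is polynomial in $|A|$ and $D$. Graph search gives the remaining claims. ∎

The **budget problem** asks, given $A$ and a rational $d\ge0$, whether $\mathrm{loss}_\varepsilon(A)\le d\varepsilon$. By Theorem 4.4, the answer does not depend on $\varepsilon$.

**Theorem 4.12.** *For the programs of Definition 4.1, $\mathrm{cost}(A)$ is computable in polynomial space. The budget problem is PSPACE-complete.*

*Proof.* By Lemma 4.10, the cost is infinite exactly when it is at least $2Md_{\max}+1$. This number has polynomially many bits. Lemma 4.11 and binary search therefore compute the cost.

For hardness, which is analogous to that in [10], take a deterministic machine that uses $n$ binary tape cells and always halts. Keep its control state and head position in $Q$. Use variables $x_0,\dots,x_n$, one sample name $s$, input states only, and rates $1$. The first step stores a sample in $x_0$.

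To write $0$ in cell $i$, use the guard $s<x_0$ and store $s$ in $x_i$. To write $1$, use $x_0<s$ instead. The program begins by writing the initial tape. To read cell $i$, branch on the guards $x_i<s<x_0$ and $x_0<s<x_i$.

A wrong reading closes a cycle in $G$. The correct computation is feasible: put $x_0$ at $0$, written samples at $\pm2$, and reading samples at $\pm1$. Let acceptance lead to a loop that releases every sample, and let rejection stop the program. The cost is finite, and hence at most $2M$, exactly when the machine rejects. ∎

### 4.6 Optimizing the Budget at Fixed Width

For fixed width, $M$ is polynomial in $|Q|$, which gives better algorithms.

**Theorem 4.13.** *Fix $w\ge2$, and consider programs of width at most $w$.*

1. *The cost is computable in time polynomial in $|A|$ and $d_{\max}$. Its finiteness is decidable in time polynomial in $|A|$.*
2. *The budget problem is coNP-complete. It is coNP-hard already for loop-free DiPA with one variable.*
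3. *If the cost is finite, then for any rational $\xi>0$ one can compute $d$ with*
$$\mathrm{cost}(A)\le d\le(1+\xi)\,\mathrm{cost}(A)$$
*in time polynomial in $|A|$ and $1/\xi$.*

The proof is in Section 8.1. Unless P = NP, checking a given budget for a one-variable DiPA is thus harder than checking that some budget exists, which answers the question in [9].

## 5 Extension to Approximate Privacy

We now ask what protection remains when the cost is infinite.

Before each of $n$ steps, an **adaptive analyst** chooses $a_i,a_i'$ with $|a_i-a_i'|\le1$ as measurable functions of the previous outputs. Both are $0$ at non-input states. Let $P$ and $P'$ be the laws of the output sequence when the program receives the first and the second components, respectively. The sequence ends early if the program stops. The program is **adaptively $(L,\delta)$-private** if $P(S)\le e^LP'(S)+\delta$ for every $n$, analyst and event $S$.

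Delete the states that are unreachable in the state graph. A transition is **internal** if both its ends lie in one strongly connected component.

**Definition 5.1.** A program is **flat** if no state has two outgoing internal transitions, and no internal transition from an input state releases a sample.

A program is **simple** if updates only leave variables unchanged or store $s_1$ in them, and every state is of one of three kinds:

- it has no outgoing transition;
- it has one outgoing transition, with an empty guard;
- it is an input state with two outgoing transitions, guarded by $s_1<x$ and $x<s_1$ for some variable $x$.

**Theorem 5.2.** *Fix $\varepsilon>0$, and put $\lambda=e^{rd_{\max}\varepsilon}$ and $h=4\lambda(\lambda-1)$.*

1. *For every $\delta\in(0,1)$, a flat program is adaptively $(L,\delta)$-private with*
$$L=\big((1+h)^{k+1}-1\big)\big(|Q|\ln3+\ln(1/\delta)\big).$$
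2. *A simple program that is not flat is not adaptively $(L,\delta)$-private for any $L<\infty$ and $\delta<1$.*

The proof is in Section 8.2. Flatness can be checked in linear time, so the theorem decides whether a simple program has any adaptive approximate guarantee. For a fixed flat program, $\varepsilon\le1$ and $\delta\le1/2$, the bound is $L=O(\varepsilon\ln(1/\delta))$.

For example, consider the SVT variant that releases its first above-threshold sample and then stops. Arbitrarily many below-threshold samples can be in conflict with $*$, so its cost is infinite. It is nevertheless flat.

## 6 Conclusion

For programs with conjunctive guards and outputs that identify transitions, shift couplings determine the exact pure privacy cost, and this cost can be computed for unbounded input streams.

Our results do not cover the disjunctive guards proposed in [1], or programs whose outputs hide the transition taken. In those cases an output need not correspond to a single comparison graph. The converse in Theorem 5.2 is proved only for simple programs and adaptive analysts. We leave a characterization of approximate privacy for general conjunctive guards open.

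## 7 Related Work

The closest works are [1], [9] and [10]. The program model comes from [9]. Its multivariable version, the use of dependency graphs to describe feasible paths, and PSPACE-completeness of the qualitative problem come from [10]. The shift constraints and the optimization problem on a path come from [1], which builds on [5, 2].

Other procedures check given privacy parameters for programs with finite inputs and outputs [4], Boolean programs [8], and loop-free programs with Gaussian noise [7]. They do not treat unbounded real input streams.

The lower bound in Theorem 4.4 uses the standard group privacy argument. Lemma 4.7 adapts a duality from monotonicity testing [6, 3]. Describing a long walk by its edge multiplicities is a standard technique [16], as is obtaining an approximation scheme by rounding [13].

The proof of Theorem 5.2(1) uses the "NotPrior" idea of Cohen and Lyu [11], which charges a private computation only when it avoids one designated outcome. Our colouring argument makes this idea applicable when stored samples overlap in time. The Hölder step in that proof is the probability preservation inequality for Rényi divergence [15].

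## 8 Appendix

### 8.1 Proof of Theorem 4.13

**Part 1.** Apply Lemma 4.11 with $D\le2Md_{\max}+1$, as in Theorem 4.12. Replacing all rates by $1$ changes the cost by a factor of at most $d_{\max}$. So finiteness can be tested with $d_{\max}=1$.

**Skeletons.** Suppose that the cost is finite, and take a labelled path with a cover $H$ from Lemma 4.10. Call a step **kept** if it draws a node of $H$. There are at most $M$ kept steps. They leave at most $M+1$ other factors, which we call **gaps**. The **kept nodes** are the initial values and the samples of kept steps. Every conflict contains a kept node.

Group the remaining samples by their gap, their edge in the walk of that gap, and their sample name. Members of a group have the same rate and label. By Lemma 4.9(2), they also have the same relation to each kept node.

**Part 2, membership.** We show that $\mathrm{cost}(A)\ge D$, where $D=\lfloor d\rfloor+1$, has a polynomial-size certificate. Infinite cost is detected by Part 1. Otherwise Lemma 4.11 gives a labelled path of cost at least $D$ whose length has polynomially many bits. The certificate lists

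- its kept steps, with their labels;
- for each gap, the endpoints of its walk and the multiplicity of each edge of $\mathcal T$, in binary;
- an optimal integral packing, with each group merged into one node whose capacity is the sum of its members' rates.

This has polynomial size.

The verifier checks that the path starts in the initial state, that consecutive states match, and that each gap has endpoints of the form $(q,1,\beta)$ and $(q',\beta,1)$. It checks that the multiplicities describe a walk, using Euler's degree and connectivity conditions. From the profiles, it checks that the path is feasible and that each weighted pair is a conflict containing a kept node. Finally, it checks the capacities and that the value is at least $D$.

If these checks succeed, choose any walks with the given multiplicities, and spread each group's weight evenly over its members. The result is a labelled path with a packing of value at least $D$.

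**Part 2, hardness.** We reduce from Partition. Let $c_1,\dots,c_n$ be positive integers with even sum $U$. The program first stores a non-input sample of rate $1$ in $x$. It then reads $n$ inputs, adding noise of rate $c_i$ to the $i$th and reporting whether the result is below or above $x$.

Consider the full path that reports "below" exactly on a set $B$, and let $c(B)=\sum_{i\in B}c_i$. If $x$ has shift $\gamma\in[-1,1]$, the least cost of query $i$ is $c_i\max(\Delta_i-\gamma,0)$ for $i\in B$, and $c_i\max(\gamma-\Delta_i,0)$ otherwise. Taking $\Delta_i=1$ on $B$ and $\Delta_i=-1$ elsewhere maximizes these terms for every $\gamma$. So the worst-case cost of this path is
$$\min_{|\gamma|\le1}\Big(|\gamma|+c(B)(1-\gamma)+(U-c(B))(1+\gamma)\Big)=U-\max\big(0,\,|2c(B)-U|-1\big).$$
Since $U$ is even, this equals $U$ if $c(B)=U/2$, and is at most $U-1$ otherwise. Shorter paths cost at most $U-1$, using the zero shift. Hence $\mathrm{cost}(A)\le U-1$ exactly when no partition exists.

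**Part 3.** For a positive integer $\eta$, let $C_\eta$ be the cost after all rates are rounded up to multiples of $\eta$. Put $C=C_1=\mathrm{cost}(A)$ and $M'=k+rM+rN(M+1)$. We claim that
$$C\le C_\eta\le C+2\eta M'.\tag{1}$$
The first inequality holds because cost is monotone in the rates.

For the second, take a labelled path and a packing of value $C_\eta$ for the rounded rates. These exist because path costs are bounded integers. Form the skeleton of the path. Call a step in a gap **repeatable** if its edge lies on a closed walk in $\mathcal T$. Every other step in a gap moves to a new strongly connected component of $\mathcal T$, so each gap has fewer than $N$ of them. Thus all but at most $M'$ nodes of $V$ are drawn in repeatable steps.

At each of these exceptional nodes, remove at most $\eta$ units of weight to restore its original capacity. This loses at most $2\eta M'$ in value.

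At each repeatable step, insert copies of a closed walk through its edge. Spread the weight of each of its samples evenly over that sample and its new copies. The other end of every conflict involved is a kept node, so by Lemma 4.9 the copies are in conflict with it too. That lemma also preserves all the other weighted conflicts. With enough copies, every original capacity is respected. This proves (1).

Now set $D=\lceil2M'+4M'/\xi\rceil$. For $\eta=1,2,4,\dots$, test whether $C_\eta<D\eta$ by applying Lemma 4.11 to the rounded rates divided by $\eta$. At the first success, compute $C_\eta$ with the same lemma and return it.

Success occurs at the latest when $\eta\ge d_{\max}$, since then $C_\eta\le2M\eta<D\eta$. The running time is therefore polynomial in $|A|$ and $1/\xi$.

If $\eta=1$, the answer is exact. Otherwise the previous test failed, so (1) gives
$$D\eta/2\le C_{\eta/2}\le C+\eta M'.$$
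Hence $2\eta M'\le\xi C$, and (1) gives $C\le C_\eta\le(1+\xi)C$. ∎

### 8.2 Proof of Theorem 5.2

**Part 1.** Fix $n$ and an analyst.

*Colouring.* At the start of a step, the variables hold samples from at most $k$ earlier steps. Give the new step the least colour in $\{1,\dots,k+1\}$ that none of these steps has. The colour is determined by the previous outputs. The **lifetime** of a step runs from that step through the last step at whose start one of its samples is held. Steps of the same colour have disjoint lifetimes.

Let $P_j$ be the law of the output when steps of colour at most $j$ receive $a_i'$ and the others receive $a_i$. Then $P_0=P$ and $P_{k+1}=P'$. We compare $P_{j-1}$ with $P_j$.

*Episodes.* Call the input steps of colour $j$ **sensitive**, and call their lifetimes **episodes**. Supply the initial values and the noise of all other steps from a table $\omega$ of independent standard Laplace variables, scaled as needed, and condition on $\omega$.

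At the start of an episode, no variable holds a sensitive sample. So $\omega$ and the previous outputs determine all stored values, in the same way in both experiments. The **outcome** of the episode, meaning its sequence of outputs and whether the program stops, is then a fixed function of the $r$ samples of its sensitive step. Outputs outside episodes are determined by $\omega$ and the previous outputs.

Let $Z$ be the conditional density ratio of an episode's outcome, with $P_{j-1}$ in the numerator. Changing the input by at most $1$ changes the density of the $r$ samples by a factor of at most $\lambda$. Hence $\lambda^{-1}\le Z\le\lambda$.

Call an outcome **loud** if it includes a non-internal transition or the program stops, and **quiet** otherwise. A run has at most $|Q|$ loud episodes. Given $\omega$ and the past, there is at most one quiet outcome. Indeed, flatness forces its transitions, and hence its length. Any values it releases come from non-input steps, so they are determined by $\omega$.

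*A moment bound.* Put $\theta=1/h$, so that $\theta\ln\lambda\le1/4$. Let $p$ and $p'$ be the conditional probabilities of the quiet outcome in the two experiments. We claim that, conditionally on $\omega$ and the past,
$$\mathbb E_{P_{j-1}}\big[Z^\theta\,3^{-\mathbf 1[\text{loud}]}\big]\le1.\tag{2}$$
Loud outcomes contribute at most $(1-p)e^{1/4}/3\le(1-p)/2$.

If $p\le p'$, the quiet outcome contributes at most $p$. Suppose that $p>p'$. From $1-p'\le\lambda(1-p)$ we get $p-p'\le(\lambda-1)(1-p)$. Using $e^t\le1+2t$ on $[0,1]$ and $\ln(p/p')\le(p-p')/p'$, the quiet outcome contributes
$$p\Big(\frac p{p'}\Big)^\theta\le p+2\theta\,\frac p{p'}\,(p-p')\le p+2\theta\lambda(\lambda-1)(1-p)=p+\frac{1-p}2.$$
This proves (2).

*Combining the colours.* The density ratio $W$ of the pair consisting of $\omega$ and the output is the product of the ratios $Z$ over all episodes. Iterating (2), and using the bound on loud episodes, gives $\mathbb E_{P_{j-1}}[W^\theta]\le3^{|Q|}$. Since $P_j(S)=\mathbb E_{P_{j-1}}[\mathbf 1_SW^{-1}]$, Hölder's inequality gives
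$$P_{j-1}(S)\le3^{|Q|/(1+\theta)}\,P_j(S)^{\theta/(1+\theta)}.$$
With $y_j=3^{-|Q|}P_j(S)$, this says that $y_j\ge y_{j-1}^{1+h}$. Hence $y_{k+1}\ge y_0^\Lambda$, where $\Lambda=(1+h)^{k+1}$.

If $P(S)\le\delta$, there is nothing to prove. Otherwise
$$\frac{P(S)}{P'(S)}\le y_0^{-(\Lambda-1)}\le\big(3^{|Q|}/\delta\big)^{\Lambda-1}=e^L.$$

**Part 2.** We construct analysts and events with $P(S)$ arbitrarily close to $1$ and $P'(S)$ arbitrarily close to $0$.

The outputs tell the analyst which sample each variable holds. Call the mean of that sample under the first input components the variable's **nominal value**. The analyst can **steer** a comparison with $x$ by placing the mean of $s_1$ a distance $B$ above or below the nominal value of $x$. Unless stated otherwise, it uses $a_i'=a_i$.

In either experiment, all steering succeeds if every noise value has absolute value less than $(B-2)/2$. For a bounded number of steps, this has probability tending to $1$ as $B\to\infty$. It therefore suffices to analyze the ideal experiment in which steered transitions are taken regardless of the noise. The statistics below have ideal laws that do not depend on $B$, so $B$ can be chosen last.

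*Case 1: an internal transition from an input state releases a sample.* Steer around a cycle through this transition $m$ times, using $a_i'=a_i+1$ whenever it is taken. Subtract $a_i$ and the offset from each value of that sample. The results are independent and identically distributed, with mean $0$ under $P$ and mean $1$ under $P'$. Let $S$ be the event that their average is at most $1/2$, and let $m\to\infty$.

*Case 2: a state $q$ has two internal transitions.* They compare $s_1$ with some variable $x$. The analyst performs $m$ tests at $q$. In test $\ell$, it chooses $a_i$ so that the mean of $s_1$ is the nominal value of $x$, and sets $a_i'=a_i+(-1)^\ell$. Both outcomes stay in the component of $q$, so it can steer back to $q$ afterwards.

If some internal transition of this component assigns $x$, then before each test the analyst steers around a fixed closed walk from $q$ through that transition. Otherwise $x$ holds the same sample in all tests.

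Let $\zeta_\ell$ be the noise in $x$ at test $\ell$, and let $\nu_\ell$ be the noise in the test sample. The $\nu_\ell$ are independent and identically distributed. The $\zeta_\ell$ are independent of them, and are either all equal or independent and identically distributed. The indicator of the answer "above" is
$$Y_\ell=\mathbf 1[\nu_\ell>\zeta_\ell]\ \text{ under }P,
\qquad
Y_\ell=\mathbf 1[\nu_\ell+(-1)^\ell>\zeta_\ell]\ \text{ under }P'.$$

Put $T_m=\frac1m\sum_{\ell\le m}(-1)^\ell Y_\ell$. Apply the law of large numbers, conditioning on $\zeta_1$ if the $\zeta_\ell$ are all equal. Under $P$, we get $T_m\to0$ almost surely. Under $P'$, the limit is $\frac12\mathbb P[|\nu_1-\zeta_1|<1]$, or the same quantity conditioned on $\zeta_1$. This limit is almost surely positive.

Choose $\kappa>0$ small and then $m$ large. The event $S=\{T_m\le\kappa\}$ then has probability arbitrarily close to $1$ under $P$ and arbitrarily close to $0$ under $P'$. ∎
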